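\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}

\title{State Estimation Under Sensor Attacks for Linear Control Systems with Quadratic Output: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manaa, van de Wouw and Chong (2026) propose a sensor attack and an observer for a stable linear control system with a quadratic output. Their main theorem asserts that the observer gain can be tuned to give any exponential rate of estimation while the loop stays locally exponentially stable. We show that the assertion about arbitrary rates is false, and we give a short proof of the theorem for every rate at which it is true. Under their hypotheses, only one gain can satisfy the error bound near the origin. That gain makes the error dynamics linear, and the attainable rates are exactly the decay rates of the linearized attack-free loop. If, in addition, the loop is controllable from the sensor channel and the output form is positive semidefinite, a different, time-varying attack attains every rate in the noise-free setting.
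\end{abstract}

\section{Introduction}

An adversary who has taken over a sensor channel may try to learn the internal states of the plant and of the controller. Whether this can be done without destabilizing the loop was studied by \citet{umsonst} for linear systems and by \citet{chong} for nonlinear ones. A quadratic sensor is a delicate case, because its reading vanishes to second order at the equilibrium. \citet{berkane} estimate the state from such sensors when the input is sufficiently exciting.

\citet{manaa} propose to add a linear function of the state estimate to the measurement and to run a Luenberger-type observer with gain $L$. Their main theorem states that, for every $\alpha>0$, some $L$ keeps the loop locally exponentially stable and yields
\begin{equation}\label{eq:goal}
\|z(t)-\hat z(t)\|\le \kappa\,\ee^{-\alpha t}\,\|z(0)-\hat z(0)\|,\qquad t\ge0,
\end{equation}
for all initial conditions in an explicit neighborhood $\Omega_c^z$ of the origin. Here $z$ is the closed-loop state and $\hat z$ is its estimate. Their argument combines an observability analysis, a similarity transformation of the Jacobian, pole placement, and a Lyapunov estimate for two mutually coupled nonlinear systems. We know of no other proof and of no earlier correction.

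\emph{That theorem cannot be proved as stated: for every system satisfying its hypotheses, it fails once $\alpha$ is large.} The reason also gives a short proof of the part that is true. By \eqref{eq:goal}, an estimate that starts exact must stay exact. Only one gain has this property, and with it the estimation error $e$ obeys $\dot e=Ae$, where $A$ is the linearization of the attack-free loop.

We establish the following.
\begin{itemize}
\item Under the hypotheses of \citet{manaa}, and with their attack and observer, \eqref{eq:goal} can be achieved near the origin if and only if $\ee^{\alpha t}\|\ee^{At}\|$ is bounded for $t\ge0$. For these rates we prove both local exponential stability and \eqref{eq:goal}, the latter on all of $\Omega_c^z$ whenever that set is defined (Theorem~\ref{thm:main}). The proof uses no observability test, pole placement or linearization theorem.
\item No continuously differentiable, time-invariant adversary that is at rest at the origin achieves a faster rate (Proposition~\ref{prop:smooth}).
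\item If the loop is also controllable and the output form is positive semidefinite, a time-varying adversary achieves \eqref{eq:goal} for every $\alpha$ (Proposition~\ref{prop:probe}).
\end{itemize}
The two propositions are complements and play no part in the proof of the theorem. The quadratic Lyapunov function and its constants, and the bound on the size of the attack, come from \citet{manaa}. We prove from scratch what we need about them.

Section~\ref{sec:problem} describes the model and Section~\ref{sec:attack} the attack. Section~\ref{sec:observer} contains the corrected theorem. Section~\ref{sec:faster} considers other adversaries, Section~\ref{sec:example} revisits the original example, and Section~\ref{sec:conclusion} concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\sigma(\cdot)$ is the spectrum, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of a symmetric matrix. A system with state $x$ is locally exponentially stable (LES) if there are $k,c>0$ such that $\|x(t)\|\le k\ee^{-ct}\|x(0)\|$ for all $t\ge0$ and all small $x(0)$.

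\section{Problem Formulation}\label{sec:problem}

\subsection{Problem setup}

The plant is $\dot x_p=A_px_p+B_pu$, with scalar output $y=x_p^\top Q_px_p$ and $Q_p=Q_p^\top$. The controller receives $\tilde y=y+a$, where $a$ is the attack, and computes $\dot x_c=A_cx_c+B_c\tilde y$ and $u=C_cx_c+D_c\tilde y$. In terms of $z=[x_p^\top,x_c^\top]^\top\in\bbR^n$,
\begin{equation}\label{eq:loop}
\dot z=Az+B\tilde y,\qquad \tilde y=h(z)+a,\qquad h(z)=z^\top Qz,
\end{equation}
where
\[
A=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\qquad
B=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\qquad
Q=\begin{bmatrix}Q_p&0\\0&0\end{bmatrix}.
\]
The three assumptions of this section are those of \citet{manaa}.

\begin{assumption}[Stability]\label{as:stable}
$A$ is Hurwitz. Equivalently, the attack-free loop is LES.
\end{assumption}

\begin{assumption}[Regularity]\label{as:regular}
$\sigma(A_p)\cap\sigma(A_c)=\varnothing$ and $B_pC_c\ne0$.
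\end{assumption}

For $\alpha>0$, define
\[
\kappa_\alpha:=\sup_{t\ge0}\ \ee^{\alpha t}\|\ee^{At}\|,\qquad
\alpha_A:=-\max_{\lambda\in\sigma(A)}\operatorname{Re}\lambda>0 .
\]
By the Jordan form, $\kappa_\alpha$ is finite for $\alpha<\alpha_A$ and infinite for $\alpha>\alpha_A$. At $\alpha=\alpha_A$ it is finite exactly when the eigenvalues with real part $-\alpha_A$ are semisimple.

\subsection{Adversary capabilities and objectives}

\begin{assumption}[Capabilities]\label{as:adversary}
The adversary knows $(A,B,Q)$, reads $y$ and chooses $a$. It is given neither $u$ nor $z(0)$.
\end{assumption}

\begin{objective}[Estimation at rate $\alpha$]\label{obj:rate}
Achieve \eqref{eq:goal} for all $(z(0),\hat z(0))$ in a neighborhood of the origin.
\end{objective}

\begin{objective}[Stability]\label{obj:stable}
Keep the interconnection of the loop and the observer LES.
\end{objective}

\section{The Attack Signal}\label{sec:attack}

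The attack of \citet{manaa} depends on a real vector $\pi$ of the same dimension as $x_p$:
\begin{equation}\label{eq:attack}
a=H\hat z,\qquad H:=\begin{bmatrix}2\pi^\top Q_p&0\end{bmatrix},\qquad F:=A+BH .
\end{equation}
Under Assumption~\ref{as:regular}, the plant component $w_p$ of an eigenvector of $A$ is either an eigenvector of $A_p$, or equals $(\lambda I-A_p)^{-1}B_pC_cw_c$ for an eigenpair $(\lambda,w_c)$ of $A_c$. Let $\Pi_{\mathrm{unobs}}$ be the set of $\pi$ with $\pi^\top Q_pw_p=0$ for some such $w_p$. Fix $Y\succ0$, let $S\succ0$ solve $A^\top S+SA=-Y$, and take
\begin{equation}\label{eq:pi}
\pi=\gamma\pi^\star,\qquad \pi^\star\notin\Pi_{\mathrm{unobs}},\qquad \gamma>0,\qquad
4\gamma\,\|SB\|\,\|Q_p\pi^\star\|<\lambda_{\min}(Y).
\end{equation}
Our proof of the theorem uses just two consequences of this choice. First, $H\ne0$, since $Q_p\pi^\star=0$ would put $\pi^\star$ in $\Pi_{\mathrm{unobs}}$. Second, $F$ is Hurwitz, since $\|H\|=2\gamma\|Q_p\pi^\star\|$ gives
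\[
F^\top S+SF\preceq-\big(\lambda_{\min}(Y)-2\|SB\|\|H\|\big)I\prec0 .
\]

\section{State Observer Analysis}\label{sec:observer}

\subsection{Observer structure and error dynamics}

The observer of \citet{manaa}, with gain $L\in\bbR^n$, is
\begin{equation}\label{eq:observer}
\dot{\hat z}=A\hat z+B\big(h(\hat z)+2H\hat z\big)+L\big(h(\hat z)+2H\hat z-\tilde y\big).
\end{equation}
Put $e:=\hat z-z$. Since $\tilde y=h(z)+H\hat z$, equations \eqref{eq:loop} and \eqref{eq:observer} become
\begin{align}
\dot z&=Fz+BHe+Bh(z),\label{eq:z}\\
\dot e&=Ae+(B+L)\big(h(\hat z)-h(z)+H\hat z\big).\label{eq:e}
\end{align}
For $L=-B$, the second equation is simply $\dot e=Ae$.

\subsection{Stability and the attainable rates}

For any gain, the set $\Omega_c^z$ of \citet{manaa}, when defined, is a sublevel set of a positive definite quadratic form at a positive level. It is therefore a neighborhood of the origin. We need its exact form only for $L=-B$.

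Take any $W_1,W_2\succ0$. As $F$ and $A$ are Hurwitz, there are $P_1,P_2\succ0$ with
\[
F^\top P_1+P_1F=-W_1,\qquad A^\top P_2+P_2A=-W_2 .
\]
For $L=-B$ we have $F+LH=A$, and the constants of \citet{manaa} reduce to
\[
c_1=\frac{\min_i\lambda_{\min}(W_i)}{\max_i\lambda_{\max}(P_i)},\qquad
c_3=\frac{2\|P_1BH\|}{\sqrt{\lambda_{\min}(P_1)\lambda_{\min}(P_2)}},\qquad
c_4=\frac{2\|P_1B\|\|Q\|}{\lambda_{\min}(P_1)^{3/2}},
\]
with $c_2=c_1-c_3$. We weight the error term, as is customary for cascades. For $\mu>c_3/c_1$ and $0<\delta<c_1-c_3/\mu$, let
\[
V:=z^\top P_1z+\mu^2e^\top P_2e,\qquad
\Omega_{\mu,\delta}:=\big\{(z,\hat z):\ c_4\sqrt V\le c_1-c_3/\mu-\delta\big\}.
\]
Such $\mu$ and $\delta$ always exist, and $\Omega_{\mu,\delta}$ is a neighborhood of the origin. The set $\Omega_c^z$ is defined when $c_2>0$, and it is then $\Omega_{1,\delta}$.

\begin{lem}[Region of attraction]\label{lem:roa}
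Let $A$ and $F$ be Hurwitz and let $L=-B$. Every solution of \eqref{eq:z}--\eqref{eq:e} starting in $\Omega_{\mu,\delta}$ exists for all $t\ge0$ and satisfies $V(t)\le\ee^{-\delta t}V(0)$.
\end{lem}

The proof is a single differentiation of $V$, carried out in Appendix~\ref{app:roa}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:stable}--\ref{as:adversary} hold, let the attack be given by \eqref{eq:attack}--\eqref{eq:pi} and the observer by \eqref{eq:observer}, and let $\alpha>0$.
\begin{enumerate}
\item[(i)] With $L=-B$, the closed loop is LES. If $\kappa_\alpha<\infty$, then \eqref{eq:goal} holds with $\kappa=\kappa_\alpha$ on every set $\Omega_{\mu,\delta}$, and in particular on $\Omega_c^z$ whenever it is defined.
\item[(ii)] Conversely, suppose that for some gain $L$ the bound \eqref{eq:goal} holds on a neighborhood of the origin, even with $\kappa$ depending on the initial condition. Then $L=-B$ and $\kappa_\alpha<\infty$.
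\end{enumerate}
\end{thm}

\begin{proof}
(i) Since $V$ is a positive definite quadratic form in $(z,\hat z)$, Lemma~\ref{lem:roa} gives LES. It also shows that solutions starting in $\Omega_{\mu,\delta}$ exist for all $t\ge0$. By \eqref{eq:e}, $e(t)=\ee^{At}e(0)$, so $\|e(t)\|\le\kappa_\alpha\ee^{-\alpha t}\|e(0)\|$.

(ii) Start from $z(0)=\hat z(0)=\varepsilon H^\top$ with $\varepsilon>0$ small. Then \eqref{eq:goal} forces $e\equiv0$, and \eqref{eq:e} gives
\[
0=\dot e(0)=\varepsilon\|H\|^2(B+L).
\]
As $H\ne0$, we get $L=-B$, and so $e(t)=\ee^{At}e(0)$ along every solution. Now \eqref{eq:goal} says that $\ee^{\alpha t}\ee^{At}e(0)$ is bounded for every small $e(0)$. Letting $e(0)$ run through a basis gives $\kappa_\alpha<\infty$.
\end{proof}

Thus Objectives~\ref{obj:rate} and~\ref{obj:stable} are met for every $\alpha<\alpha_A$. For $\alpha>\alpha_A$, no gain gives \eqref{eq:goal} on $\Omega_c^z$ or on any other neighborhood of the origin.

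\begin{remark}[The gap in the original argument]
\citet{manaa} obtain their rate by placing the eigenvalues of $F+(B+L)H$. But the linearization of \eqref{eq:observer} is $\dot{\hat z}=(F+(B+L)H)\hat z$, in which $z$ does not appear. These eigenvalues set the speed at which the linearized estimate approaches \emph{zero}, and the error $\hat z-z$ still contains the modes of $A$. The gain $L=-B$ turns \eqref{eq:observer} into the predictor $\dot{\hat z}=A\hat z+B\tilde y$. Predictors are mentioned in Section~2.2 of their paper and set aside because their rate cannot be tuned.
\end{remark}

\section{Other Adversaries}\label{sec:faster}

The limit on the rate cannot be removed by a smooth time-invariant redesign, nor by allowing $\|z(0)\|+\|\hat z(0)\|$ on the right of \eqref{eq:goal}. The next result is an instance of the known principle that exponential and tunable observers require detectability and observability properties; see \citet{xia} and \citet{andrieu}.

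\begin{prop}\label{prop:smooth}
Connect \eqref{eq:loop} to a finite-dimensional adversary $\dot\xi=g(\xi,y)$, $a=\phi(\xi,y)$, $\hat z=\psi(\xi,y)$, where $g,\phi,\psi$ are $C^1$ and vanish at $(0,0)$. Suppose that $\|z(t)-\hat z(t)\|\le\kappa\ee^{-\alpha t}\|z(0)\|$ for all $t\ge0$ whenever $\xi(0)=0$ and $z(0)$ is small. Then $\kappa_\alpha\le\kappa$.
\end{prop}

The proof is in Appendix~\ref{app:smooth}.

Faster rates also need an additional hypothesis on the system. The assumptions so far allow $B=0$. In that case the initial states $\pm z_0$ give the same output, and hence the same estimate from $\hat z(0)=0$. The two errors differ by $2\ee^{At}z_0$, so \eqref{eq:goal} forces $\kappa_\alpha<\infty$ for any deterministic estimator.

With two additional hypotheses, every rate becomes attainable. The adversary first listens and then probes. Such switching between modes is in the spirit of \citet{nesicsontag}, \citet{nesic} and \citet{chong}. We also use that the free outputs lie in a finite-dimensional space, as do \citet{berkane}.

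\begin{prop}\label{prop:probe}
Let Assumptions~\ref{as:stable}--\ref{as:adversary} hold and let $\pi\notin\Pi_{\mathrm{unobs}}$. Suppose also that $Q_p\succeq0$ and that $(A,B)$ is controllable. Then there are a causal time-varying attack, an estimator, and constants $k,c>0$ such that, from all initial conditions at $t=0$,
\[
\|z(t)\|\le k\ee^{-ct}\|z(0)\|\quad(t\ge0),\qquad \hat z(t)=z(t)\quad(t\ge2).
\]
Moreover, for every $\alpha>0$, \eqref{eq:goal} holds globally with $\kappa=\ee^{2\alpha}\max_{0\le t\le2}\|\ee^{At}\|$.
\end{prop}

The construction is in Appendix~\ref{app:probe}. It uses exact measurements and an exact model, and we make no claim about its robustness.

\section{Illustrative Example}\label{sec:example}

The example of \citet{manaa} has
\[
A_p=\begin{bmatrix}-6&2\\-5&-1\end{bmatrix},\quad
A_c=\begin{bmatrix}-7&4\\-8&-7\end{bmatrix},\quad
B_p=B_c=\begin{bmatrix}1\\1\end{bmatrix},\quad
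\pi^\star=\begin{bmatrix}1\\-3\end{bmatrix},
\]
with $C_c=[1\ \ 0]$, $D_c=1$ and $Q_p=\frac12I$. The eigenvalues of $A$ are $-\frac72\pm\frac{\sqrt{15}}2j$ and $-7\pm\sqrt{32}\,j$. None is real, so no nonzero real vector annihilates an eigenvector of $A_p$ or of $A_c$. In addition,
\[
\pi^{\star\top}Q_p(\lambda I-A_p)^{-1}B_p=\frac{-\lambda}{\lambda^2+7\lambda+16}\ne0\qquad\text{for }\lambda\in\sigma(A_c).
\]
Hence $\pi^\star\notin\Pi_{\mathrm{unobs}}$, and Theorem~\ref{thm:main} applies for every $\gamma$ allowed by \eqref{eq:pi}. The eigenvalues of $A$ are simple, so the attainable rates are exactly $0<\alpha\le\frac72$. In particular, $\alpha=4$ gives a counterexample to the original statement.

The gain used in that paper, with $\gamma\approx0.77$, gives $F+(B+L)H$ the eigenvalues $-9.5$, $-10.5$, $-11.5$ and $-12.5$. Their sum is $-44$, whereas $\operatorname{tr}F=-21-2\gamma$. This gain therefore differs from $-B$, and it satisfies \eqref{eq:goal} near the origin for no $\alpha$. This is compatible with the reported simulation, in which $z$ and $\hat z$ both tend to zero.

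\section{Conclusion}\label{sec:conclusion}

For the attack and observer of \citet{manaa}, the error bound itself determines the gain, and that gain reduces the error dynamics to $\dot e=Ae$. This proves their theorem for every rate at which it holds and disproves it for the others. For controllable loops with a positive semidefinite output form, a probing attack attains every rate. We leave open how well such an attack can perform under measurement noise.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:roa}}\label{app:roa}

We have $\|z\|^2\le V/\lambda_{\min}(P_1)$ and $\mu^2\|e\|^2\le V/\lambda_{\min}(P_2)$. Along \eqref{eq:z} and $\dot e=Ae$,
\begin{align*}
\dot V&=-\big(z^\top W_1z+\mu^2e^\top W_2e\big)+2z^\top P_1BHe+2z^\top P_1B\,h(z)\\
&\le-c_1V+\frac{c_3}{\mu}V+c_4V^{3/2}.
\end{align*}
On $\Omega_{\mu,\delta}$ the right side is at most $-\delta V$. In particular $\dot V<0$ on the boundary of this sublevel set, so solutions cannot leave it. Hence $V(t)\le\ee^{-\delta t}V(0)$ as long as the solution exists. The solution is therefore bounded and exists for all $t\ge0$. \qed

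\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

The interconnection is a $C^1$ system with an equilibrium at $(z,\xi)=0$. Fix $v\in\bbR^n$, and differentiate the solution starting from $(\varepsilon v,0)$ with respect to $\varepsilon$ at $\varepsilon=0$. The variation of $y$ vanishes because $\nabla h(0)=0$. The variation of $\xi$ then solves a homogeneous linear equation with zero initial value, so it vanishes, and so do the variations of $a$ and $\hat z$. For each fixed $t$, it follows that
\[
z(t)=\varepsilon\ee^{At}v+o(\varepsilon),\qquad \hat z(t)=o(\varepsilon).
\]
Dividing the assumed bound by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\|\ee^{At}v\|\le\kappa\ee^{-\alpha t}\|v\|$. \qed

\subsection{Proof of Proposition~\ref{prop:probe}}\label{app:probe}

Let $p=[\pi^\top,0]^\top$, so that $H=2p^\top Q$. Since $\pi\notin\Pi_{\mathrm{unobs}}$, the row $H$ annihilates no eigenvector of $A$. By the Popov--Belevitch--Hautus test, $(A,H)$ is observable, so $H\ee^{At}x$ vanishes on an interval only if $x=0$. We can therefore choose $1<t_1<\dots<t_n<2$ for which the rows $H\ee^{At_i}$ are linearly independent. By controllability, there is a bounded input $v$, zero outside $(1,2)$, such that the solution of $\dot w=Aw+Bv$, $w(0)=0$, satisfies $w(t_i)=p$ for every $i$.

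\emph{Attack.} Set $a=\rho v-y$, where $\rho:=\max_{0\le t\le1}\sqrt{y(t)}$. This is causal because $v=0$ on $[0,1]$. Then $\tilde y=\rho v$, and
\[
z(t)=\ee^{At}z(0)+\rho\,w(t).
\]
As $w=0$ on $[0,1]$, we have $\rho\le C\|z(0)\|$ for a constant $C$. Both $\ee^{At}$ and $w(t)$ decay exponentially, which gives the bound on $\|z(t)\|$.

\emph{Reconstruction.} If $\rho=0$, then $Q\succeq0$ gives $Q\ee^{At}z(0)=0$ on $[0,1]$. Hence $H\ee^{At}z(0)=0$ there, and $z(0)=0$.

Suppose $\rho>0$. The function $y_0(t):=h(\ee^{At}z(0))$ lies in the span of the entries of $\ee^{A^\top t}Q\ee^{At}$, a known finite-dimensional space of analytic functions. It equals the measured $y$ on $[0,1]$, so the adversary knows it for all $t$. Expanding the quadratic form gives
\[
y(t_i)=y_0(t_i)+\rho\,H\ee^{At_i}z(0)+\rho^2h(p),\qquad i=1,\dots,n .
\]
These linear equations determine $z(0)$. In both cases the adversary knows $z(2)$ by time $2$.

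\emph{Estimator.} Run $\dot{\hat z}=A\hat z+B\tilde y$, and reset $\hat z$ to $z(2)$ at $t=2$. Then $e(t)=\ee^{At}e(0)$ for $t<2$ and $e(t)=0$ for $t\ge2$. This gives \eqref{eq:goal} with the stated $\kappa$. \qed

\end{document}
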